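# Potential-Based Bounds of Optimal Order for the Degree Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the degree game, Maker and Breaker take turns claiming edges of a graph, and Maker tries to own many more edges than Breaker at some vertex. On $K_n$, and on $K_{n,n}$ (the row–column game), Maker's best lead is known to lie between constant multiples of $\sqrt n$ and $\sqrt{n\log n}$. Beck asked for the true order. We show that it is $\sqrt n$. More generally, on every simple graph Breaker can keep all leads below $Ct^{1/4}$ in round $t$. The proof is a verification argument of the kind that Kobzar, Kohn and Wang used for prediction with expert advice. Breaker follows the gradient of an explicit potential, and sums of ranked coordinates control the largest lead without a logarithmic loss.

## 1. Introduction

The *degree game* is a two-person zero-sum game of perfect information. One player (*Maker*) tries to get far ahead at a single vertex of a graph. The other (*Breaker*) tries to obtain nearly half of the edges at every vertex.

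> *The degree game on a graph $G$:* In each round, Maker claims a free edge and then Breaker claims a free edge, until none remain. The *lead* $s_v$ is the number of Maker's edges at $v$ minus the number of Breaker's edges at $v$. Maker maximizes, and Breaker minimizes, the final value of $\max_v s_v$. The outcome under optimal play is $\mathrm{val}(G)$.

For $G=K_{n,n}$ this is the *row–column game*. The players claim cells of an $n\times n$ board, and Maker wants many cells in one row or column.

Exponential potentials in the style of Erdős and Selfridge (1973) give $\mathrm{val}(G)=O(\sqrt{n\log n})$ for $K_n$ and $K_{n,n}$ (Székely, 1984; see also Alon et al., 2005). This is also the order of the largest lead under random play. In the other direction, Beck (1994) proved that $\mathrm{val}(G)=\Omega(\sqrt n)$. The problem of closing this gap is posed in Beck (2008, Section 16). To our knowledge, neither order has been improved.

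In a different game, prediction with expert advice, Kobzar, Kohn and Wang (2019) obtain strategies for both sides from potentials. The strategy disposes of the first-order term of a Taylor expansion, and the bound is read off from the second-order term. Their *max potential*, which is built from sums of ranked coordinates, has a feature that is relevant here. When only the largest diagonal entry of the Hessian is charged, the maximum of $N$ coordinates can be controlled with no factor $\log N$. A move in the degree game changes only two coordinates.

We show that the logarithm is removable there too. The argument has three parts.

1. We set up a verification framework in which Breaker may *defer* some of Maker's moves to another copy of his strategy (Section 4).
2. We construct a potential that separates a small set of endangered vertices from the others. At most one endangered coordinate rises per round, and the gradient strategy answers near the largest one (Section 5).
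3. Ranked sums keep all endangered coordinates below a fixed barrier. They also show that only a small fraction of the moves is deferred (Section 6).

As a result, Breaker can keep every lead below $2\cdot10^4\,t^{1/4}$ in round $t$, on any simple graph (Theorem 8). In particular,
$$
\mathrm{val}(K_n)=\Theta(\sqrt n)\qquad\text{and}\qquad \mathrm{val}(K_{n,n})=\Theta(\sqrt n).
$$
For graphs with $N$ vertices and maximum degree $d$, we also replace the classical bound $O(\sqrt{d\log N})$ by $O(\sqrt{d\log(2N/d)})$ (Corollary 9). We have not optimized the constants.

## 2. Notation

Graphs are finite and simple, and $N$ is the number of vertices. An edge is *free* if it has been neither claimed nor deleted. We write $z_+=\max\{z,0\}$. Logarithms are natural.

We allow Breaker to *pass*. This does not affect upper bounds. Instead of passing, he can claim an arbitrary edge and regard it as deleted, which only lowers the true leads. All our strategies for Breaker tolerate deletions.

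## 3. Lower Bounds

The lower bound is due to Beck (1994), as is the idea of proving it with a second-moment potential. We include a version for completeness. Put $\theta=\sqrt n/12$ and
$$
U(s)=\tfrac12\sum_v (s_v+8\theta)_+^2 .
$$

> *The quadratic Maker* claims a free edge $uv$ that maximizes $\partial_uU+\partial_vU$. Once some vertex has lead at least $\theta$ at the start of a round, he plays at that vertex for as long as he can.

**Proposition 1 (Lower bound).** *If $n\ge12$ and $G$ is $K_n$ or $K_{n,n}$, then $\mathrm{val}(G)\ge\sqrt n/12$.*

The proof is in Appendix A.

## 4. Upper Bounds

Our strategy for Breaker is assembled from strategies for the following auxiliary game.

> *The game with deferrals:* Between rounds, an adversary may delete any free edges. In each round, Maker selects a free edge and Breaker does one of two things. If he *defers*, the edge is deleted and the round ends. If he *accepts*, Maker claims the edge, and Breaker then claims a free edge or passes. Deleted edges do not count toward the leads.

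Breaker keeps a record of the play and updates it after every move and every deletion. Our potentials are functions of this record.

> *An upper bound potential* assigns to the record a number $\Psi\ge0$ and a finite set of *replies*, each with a *price*. Passing is a reply of price $0$. Let $\tau\ge0$ be the largest price. For some constant $K$ we require:
>
> (a) A deletion increases neither $\Psi$ nor $\tau$.
>
> (b) An accepted move of Maker increases $\Psi$ by at most $\tau+K-\rho$. Here $\tau$ is evaluated before the move, and $\rho\ge0$ is a quantity called the *release* of the move.
>
> (c) A reply of largest price changes $(\Psi,\tau)$ to a pair $(\Psi',\tau')$ with $\Psi'+\tau'\le\Psi+K$.
>
> *The associated Breaker* passes if $\tau=0$, and otherwise makes a reply of largest price.

Prices play the role of first derivatives, and $K$ bounds the second-order term. Comparing Breaker's reply with Maker's next move is the device of Erdős and Selfridge (1973).

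**Theorem 2 (Verification).** *Let $\Psi_0,\tau_0$ be the initial values. After $t$ rounds against the associated Breaker,*
$$
\Psi+\tau+\sum\rho\ \le\ \Psi_0+\tau_0+2Kt,
$$
*where the sum is over the accepted moves so far.*

The classical exponential potential fits this framework and gives the following bound. Both statements are proved in Appendix B.

**Example 3 (Exponential weights).** *If $G$ has maximum degree $d\ge1$, Breaker can keep all leads at most $\lceil4\sqrt{d\log(2N/d)}\,\rceil$ while deferring at most $d^2$ rounds.*

## 5. Ceiling Potentials

We first describe the idea. In a game of $T$ rounds, a quadratic potential allows only about $\sqrt T$ vertices to reach a lead of order $T^{1/4}$. We call these vertices heavy and the others light. Edges between heavy vertices are few enough to be deferred, so the difficulty lies in the edges between a heavy and a light vertex.

Breaker cannot always answer at the heavy end, since Maker would then gain one unit at a light vertex for each of its heavy neighbors. A gradient strategy protects the light vertices. However, its choice among the heavy vertices is distorted by the weights of their neighbors.

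We therefore give each heavy vertex a *ceiling*, which estimates the weight of its best remaining neighbor and is subtracted from the price. The estimate becomes more accurate as the vertex approaches a barrier. An edge is deferred if its light end has outgrown the ceiling.

### 5.1 The record

Suppose that the game lasts at most $T=16^k$ rounds, where $k\ge0$ is an integer. Put
$$
b=2^k=T^{1/4},\qquad X=256\,b,\qquad L=k+1 .
$$
For $0\le\ell\le L$, define the integers
$$
D_\ell=2^{-\ell}X\ \ (\ge128),\qquad a_\ell=X-D_\ell,\qquad W_\ell=D_\ell/16 .
$$
Also put $W_{-1}=8X$, and $\epsilon_\ell=2^{-\ell-2}$ for $-1\le\ell\le L$. Note that $\sum_\ell\epsilon_\ell\le1$.

Every vertex starts out *light* and may later become *heavy*, permanently.

A light vertex $v$ has integer *counters* $y_{v,\ell}\in[0,W_\ell)$ for $-1\le \ell\le L$, all initially zero. Its *weight* is
$$
w_v=\sum_{\ell=-1}^{L}\epsilon_\ell\,y_{v,\ell}<5X .
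$$

A heavy vertex has weight zero. It is *live* as long as it has a free edge. A live vertex $u$ has an integer *height* $x_u$, a *level* $\ell_u\in\{0,\dots,L\}$ and a *ceiling* $c_u>0$. We write
$$
f_u=\max\{w_v: uv\text{ is free}\}.
$$

The record is changed by four operations.

- *Raising a light vertex $v$.* Add $1$ to each of its counters. A counter $y_{v,\ell}$ that reaches $W_\ell$ is reset to zero. For $\ell\ge0$, this event is an *alarm of order $\ell$ at $v$*. For $\ell=-1$, it is a *promotion*: the counters of $v$ are discarded, and $v$ becomes heavy with $x_v=0$, $\ell_v=0$ and $c_v=8X$.
- *Lowering a light vertex.* Replace each of its counters $y$ by $(y-1)_+$.
- *Raising or lowering a live vertex $u$.* Add $1$ or $-1$, respectively, to $x_u$. If now $x_u=a_\ell$ with $\ell\ne\ell_u$, set $\ell_u=\ell$ and add $W_\ell$ to $c_u$.
- *Refreshing.* Discard the data of heavy vertices that have no free edge. For each live $u$, replace $c_u$ by $\min\{c_u,\ f_u+W_{\ell_u}\}$.

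The record is refreshed at the end of every move of either player, and after every deletion. Thus $a_{\ell_u}$ is the grid point that $x_u$ visited last, and between moves
$$
c_u-f_u\le W_{\ell_u}. \tag{1}
$$

### 5.2 The potential and the strategy

The *ceiling potential* is
$$
\Psi=\sum_{v\text{ light}}\ \sum_{\ell=-1}^L\frac{\epsilon_\ell}{2}\,y_{v,\ell}^2\ +\sum_{u\text{ live}}\Big[\frac{63}{2}x_u^2+\frac12(x_u-a_{\ell_u})^2+(X-x_u)\,c_u\Big]. \tag{2}
$$
Its derivative with respect to $x_u$ is
$$
r_u=63x_u+(x_u-a_{\ell_u})-c_u .
$$
Below the barrier $X$, lowering a ceiling decreases $\Psi$. The middle term in the bracket pays for raising the ceiling at a change of level.

> *The ceiling Breaker* defers Maker's edge if both ends are heavy, or if it joins a heavy $u$ to a light $v$ with $w_v>c_u$. Otherwise he accepts, raises both ends, and refreshes. He then makes a reply of largest price from the following list, passing if no price is positive.
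>
> - A free edge $uv$ with both ends light has price $w_u+w_v$. He claims it and lowers both ends.
> - An ordered pair $(u,v)$ with $u$ live and $uv$ free has price $r_u+\min\{w_v,c_u\}$. He claims $uv$ and lowers $u$. If $v$ is light, he also lowers $v$.

Call a round *regular* if no live vertex has level $L$ when it begins. Throughout a regular round, all heights are at most $a_L<X$. We will see in Claim 5 that every round is regular.

**Claim 4.** *As long as all rounds have been regular, (2) is an upper bound potential with $K=65/2$ and $\Psi_0=\tau_0=0$. Each promotion contributes $8X^2$ to the release, and each alarm of order $\ell$ contributes $2^{-11}8^{-\ell}X^2$.*

This is verified in Appendix C. Let $h$ be the number of promotions and $A_\ell$ the number of alarms of order $\ell$. While the rounds are regular, Theorem 2 gives
$$
h\le H:=\frac{65\,b^2}{2^{19}},\qquad\qquad \sum_{\ell=0}^L8^{-\ell}A_\ell\le\frac{65\,b^2}{32}. \tag{3}
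$$

## 6. Ranked Sums

The value of $\Psi$ does not give a useful bound on an individual height. For that purpose we use
$$
S(a)=\sum_{u\text{ live}}(x_u-a)_+ .
$$
In ranked coordinates $x_{(1)}\ge x_{(2)}\ge\cdots$, we have $S(x_{(j+1)})=\sum_{i\le j}x_{(i)}-jx_{(j+1)}$. Up to scaling, these are the variables in which Kobzar, Kohn and Wang write their max potential.

Maker increases $S(a)$ by at most $1$ per round. Appendix D shows that Breaker takes this unit back whenever some height is appreciably above $a$. This leads to the following estimate.

**Claim 5.** *Every round is regular. Between rounds, for $0\le\ell\le L$,*
$$
S(a_\ell)\le16^{-\ell}HX\qquad\text{and}\qquad\#\{u\text{ live}:\ \ell_u=\ell\}\le128\cdot8^{-\ell}H. \tag{4}
$$

It remains to count the deferred rounds. The next claim attributes each violation of a ceiling to an alarm.

**Claim 6.** *Suppose that $uv$ is free, $u$ is heavy, $v$ is light, and $w_v>c_u$. Then for some $\ell$, an alarm of order $\ell$ occurred at $v$ while $u$ was live with level $\ell$.*

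By (3), alarms of high order may be frequent. By (4), each of them affects few heavy vertices. The two rates cancel, which gives the following theorem. Its proof and that of Claim 6 are in Appendix E.

**Theorem 7 (One stage).** *In a game with deferrals that lasts at most $T=16^k$ rounds, the ceiling Breaker keeps all leads at most $2304\,T^{1/4}$ and defers at most $T/16$ rounds.*

We now hand the deferred moves to a second copy of the strategy with horizon $T/16$, and so on. The bounds on the leads form a geometric series. Appendix F gives the details and derives the corollary.

**Theorem 8 (Upper bound).** *On every simple graph, Breaker has a strategy without deferrals such that, for every $t\ge1$, all leads are at most $2\cdot10^4\,t^{1/4}$ throughout round $t$. This remains true if free edges may be deleted between rounds.*

**Corollary 9.**

*(a) If $n\ge12$ and $G$ is $K_n$ or $K_{n,n}$, then*
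$$
\tfrac1{12}\sqrt n\ \le\ \mathrm{val}(G)\ \le\ 2\cdot10^4\sqrt n .
$$

*(b) If $G$ has $N$ vertices and maximum degree $d\ge1$, then $\mathrm{val}(G)=O\big(\sqrt{d\log(2N/d)}\big)$.*

*(c) On $K_n$, Breaker can claim a spanning subgraph with vertex connectivity $n/2-O(\sqrt n)$. The order of the second term is optimal.*

## 7. Related Work

We first relate the ingredients to prior work, and then compare the bounds with earlier ones.

### 7.1 Related Methods

The presentation of Sections 3 and 4 is modeled on Kobzar, Kohn and Wang (2019). Their max potential solves $\psi_t+\kappa\max_i\partial_{ii}\psi=0$ with final value $\max_ix_i$, and its value at the origin is $\frac{2(N-1)}N\sqrt{\kappa|T|/\pi}$. For fixed $\kappa$, this is bounded in $N$.

In the expert problem all coordinates move at once, so their upper bound requires $\kappa$ of order $N$. Here, deferrals reduce the problem to one in which a single heavy coordinate moves at a time. Our ranked sums resemble their ranked variables, but we do not use the formula for $\psi$. The reason is that Breaker's available moves depend on which edges remain free. The ceilings are introduced to handle this dependence.

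Other ingredients also have precedents. Greedy play against a potential goes back to Erdős and Selfridge (1973). The proof of Claim 5 is related to the analysis of greedy emptying in cup games (Dietz and Sleator, 1987). Dealing with most of the elements and recursing on the rest is the outline of the partial coloring method (Beck, 1981; Spencer, 1985). That method colors elements with no opponent, so it does not itself supply a strategy.

### 7.2 Relationship to Existing Bounds

Corollary 9(a) removes the factor $\sqrt{\log n}$ from the upper bound and shows that Beck's lower bound has the correct order. Optimal play therefore produces a smaller largest lead than random play, by an unbounded factor.

Corollary 9(b) improves the order of the classical bound $O(\sqrt{d\log N})$ whenever $d=N^{1-o(1)}$. The gain has the same form as that of Spencer (1985) over a random coloring.

The theorem of Alon et al. (2005) applies to general hypergraphs and bounds the absolute values of the leads. Our results concern graphs and Maker's lead.

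## 8. Conclusions

The value of the degree game on $K_n$ and of the row–column game is $\Theta(\sqrt n)$, and both bounds are attained by explicit potential-based strategies. The upper bound depends only on the length of the game, and not on the size of the graph.

We do not determine the best constant. We also leave open the two-sided version, in which Breaker must bound $|s_v|$, and Beck's separate question of whether $\mathrm{val}(G)=o(d)$ for $d$-regular graphs with arbitrarily many vertices.

## References

N. Alon, M. Krivelevich, J. Spencer and T. Szabó. Discrepancy games. *Electronic Journal of Combinatorics*, 12:R51, 2005.

J. Beck. Roth's estimate of the discrepancy of integer sequences is nearly sharp. *Combinatorica*, 1:319–325, 1981.

J. Beck. Deterministic graph games and a probabilistic intuition. *Combinatorics, Probability and Computing*, 3:13–26, 1994.

J. Beck. *Combinatorial Games: Tic-Tac-Toe Theory*. Cambridge University Press, 2008.

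P. Dietz and D. Sleator. Two algorithms for maintaining order in a list. In *STOC*, 365–372, 1987.

P. Erdős and J. L. Selfridge. On a combinatorial game. *Journal of Combinatorial Theory, Series A*, 14:298–301, 1973.

V. A. Kobzar, R. V. Kohn and Z. Wang. New potential-based bounds for prediction with expert advice. arXiv:1911.01641, 2019.

J. Spencer. Six standard deviations suffice. *Transactions of the American Mathematical Society*, 289:679–706, 1985.

L. A. Székely. On two concepts of discrepancy in a class of combinatorial games. In *Finite and Infinite Sets*, Colloq. Math. Soc. János Bolyai 37, 679–683, 1984.

## Appendix A. Proof of Proposition 1

Suppose that $s_v\ge\theta$ at the end of some round. Maker then obtains at least half of the remaining edges at $v$, so the final lead there is at least $\theta$.

Assume, for a contradiction, that all leads are below $\theta$ after each of the first $j=\lceil Nn/8\rceil$ rounds. The graph has at least $2j$ edges, so these rounds are all complete.

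At the start of each of these rounds, the leads sum to zero and are less than $\theta$. Hence at most $N/4$ vertices have lead below $-3\theta$. The remaining vertices span at least $Nn/4$ edges. Indeed, in $K_{n,n}$ they span at least $n^2-n\cdot n/2$ edges, and in $K_n$ they span at least $\frac12\cdot\frac{3n}4(\frac{3n}4-1)\ge n^2/4$, since $n\ge12$.

At most $2(j-1)<Nn/4$ edges have been claimed, so one of these edges is free. Maker's edge $uv$ therefore satisfies $\partial_uU+\partial_vU\ge10\theta$. Every partial derivative is less than $9\theta$, so both $\partial_uU$ and $\partial_vU$ are positive.

Let $q$ be the change in the vector of leads over the round. Breaker's edge was available to Maker, so $\nabla U\cdot q\ge0$. Since the graph is simple, some end of Maker's edge is not on Breaker's edge. At that end $q$ equals $1$, and the second-order term is exactly $\frac12$. By convexity in the other coordinates, $U(s+q)\ge U(s)+\frac12$.

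After $j$ rounds we obtain $32N\theta^2+j/2\le U\le\frac{81}2N\theta^2$. Thus $j\le17N\theta^2=17Nn/144<Nn/8$, a contradiction. ∎

## Appendix B. Proofs of Theorem 2 and Example 3

### B.1 Theorem 2

By (a), deletions and deferred rounds do not increase $\Psi+\tau$. Consider an accepted round that starts from $(\Psi,\tau)$. By (b), the potential after Maker's move is at most $\Psi+\tau+K-\rho$. By (c), the round ends with $\Psi'+\tau'\le\Psi+\tau+2K-\rho$. Summing over the rounds proves the theorem. ∎

### B.2 Example 3

Put $\Lambda=\log(2N/d)$, $\lambda=\sqrt{\Lambda/d}$ and $m=\lceil4\sqrt{d\Lambda}\,\rceil$. If $\lambda>1/2$, then $m>d$ and there is nothing to prove. Assume that $\lambda\le1/2$.

*Freeze* a vertex when its lead reaches $m$, and defer every edge with a frozen end. Let $M_v$ and $B_v$ count the edges claimed at $v$ by Maker and Breaker. Put
$$
\omega_v=(1+\lambda)^{M_v}(1-\lambda)^{B_v},\qquad \Psi=\sum_v\omega_v .
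$$
The replies are the free edges $uv$ with no frozen end, at price $\lambda(\omega_u+\omega_v)$.

An accepted move adds its price to $\Psi$. A reply subtracts its price and increases no other price. Hence (a)–(c) hold with $K=\rho=0$, and Theorem 2 gives $\Psi\le N+2\lambda\le2N$.

A frozen vertex has $M_v=B_v+m$ and $B_v\le d/2$. Therefore
$$
\log\omega_v=m\log(1+\lambda)+B_v\log(1-\lambda^2)\ge\tfrac12\lambda m-\lambda^2d\ge\Lambda .
$$
At most $2Ne^{-\Lambda}=d$ vertices are frozen, and they meet at most $d^2$ edges. ∎

## Appendix C. Proof of Claim 4

During regular play we have $x_u<X$ and $c_u>0$, so all terms in (2) are nonnegative. Initially all counters are zero and no vertex is heavy, so $\Psi_0=\tau_0=0$.

### C.1 Changes of the Potential

We split each update into a unit step and the adjustments that follow it. The unit steps change $\Psi$ as follows:
$$
\begin{aligned}
&\text{raising a light }v: &&\text{at most }\ w_v+\tfrac12,\\
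&\text{lowering a light }v: &&\text{at most }\ -w_v+\tfrac12,\\
&\text{raising or lowering a live }u: &&\text{exactly }\ \pm r_u+32 .
\end{aligned} \tag{5}
$$
The first two lines use $\sum_\ell\epsilon_\ell\le1$ and $(y-1)_+^2\le(y-1)^2$.

None of the adjustments increases $\Psi$.

- An alarm of order $\ell$ removes $\frac12\epsilon_\ell W_\ell^2=2^{-11}8^{-\ell}X^2$.
- A promotion removes at least $\frac12\epsilon_{-1}W_{-1}^2=16X^2$ and creates a term equal to $X\cdot8X$. The net decrease is at least $8X^2$.
- A change to level $\ell$ removes the middle term of the bracket in (2). This term is at least $\frac12(D_\ell/2)^2$, since the grid points adjacent to $a_\ell$ are at distance at least $D_\ell/2$ from it. The last term grows by $(X-a_\ell)W_\ell=D_\ell^2/16$. The net decrease is at least
$$
D_\ell^2/8-D_\ell^2/16\ \ge\ D_\ell . \tag{6}
$$
- Refreshing discards nonnegative terms and lowers ceilings, whose coefficients $X-x_u$ are positive.

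### C.2 Changes of the Prices

For a live vertex $u$, the largest price of a reply $(u,\cdot)$ is
$$
V_u=r_u+\min\{f_u,c_u\}=63x_u+(x_u-a_{\ell_u})-(c_u-f_u)_+ . \tag{7}
$$

Consider a deletion or a reply of Breaker, and use primes for the values after refreshing. No weight increases, no edge becomes free, and no vertex is promoted. Hence no edge between light vertices rises in price.

Let $u$ be a vertex that remains live. Then $f'_u\le f_u$. The level of $u$ can only fall, so $W_{\ell'_u}\ge W_{\ell_u}$. Its ceiling just before refreshing is at least $c_u$. Using (1),
$$
c'_u-f'_u\ \ge\ \min\{c_u-f'_u,\ W_{\ell_u}\}\ \ge\ c_u-f_u .
$$
Also $x'_u\le x_u$. By (7), $V'_u\le V_u$ if the level is unchanged. If the level falls from $\ell+1$ to $\ell$, then $V'_u\le V_u+a_{\ell+1}-a_\ell\le V_u+D_\ell$.

At most one vertex changes level in a reply, and none does in a deletion. Therefore
$$
\tau'\le\tau+D_\ell\ \text{ if a vertex falls to level }\ell,\qquad\tau'\le\tau\ \text{ otherwise.} \tag{8}
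$$

### C.3 The Three Conditions

Condition (a) follows from Appendix C.1 and (8).

For (b), consider an accepted edge $uv$. If both ends are light, the first-order terms in (5) sum to $w_u+w_v$. Otherwise one end $u$ is live, the other end $v$ is light, and $w_v\le c_u$. The first-order terms then sum to $r_u+w_v=r_u+\min\{w_v,c_u\}$.

In both cases the sum is the price of a reply that was available just before the move, so it is at most $\tau$. The second-order terms total at most $32+\frac12=K$. The alarms and promotions supply the stated release.

For (c), a pass has $\tau=0$ and changes nothing. For any other reply of largest price, the first-order terms in (5) sum to at most $-\tau$. Here we use that $w_v\ge\min\{w_v,c_u\}$, and that $w_v=0$ if $v$ is heavy. The unit steps thus change $\Psi$ by at most $-\tau+K$. Any increase of $\tau$ allowed by (8) is offset by the decrease (6). Hence $\Psi'+\tau'\le\Psi+K$. ∎

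## Appendix D. Proof of Claim 5

We use induction on the rounds. Initially there is no heavy vertex, so (4) holds and the first round is regular. Deletions and deferred rounds can only remove live vertices, and they change no height or level.

Consider an accepted round. Suppose that it and all earlier rounds are regular, and that (4) holds at its start. By Claim 4 and Theorem 2, (3) holds at its end.

### D.1 Prices Approximate Heights

Write $m_u=X-x_u$ for the distance to the barrier. If $u$ has level $\ell<L$, then $x_u<a_{\ell+1}$. If it has level $L$, then $x_u\le a_L$, since the round is regular. In both cases $D_{\ell_u}\le2m_u$.

We have $x_u-a_{\ell_u}=D_{\ell_u}-m_u$. By (1), $0\le(c_u-f_u)_+\le D_{\ell_u}/16$. Substituting in (7) gives $|V_u-63x_u|\le m_u$, that is,
$$
63X-64m_u\ \le\ V_u\ \le\ 63X-62m_u . \tag{9}
$$

### D.2 The Bound on the Ranked Sums

We prove the first part of (4) at the end of the round by induction on $\ell$. For $\ell=0$, we have $S(0)\le hX\le HX$.

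Let $\ell\ge1$, so that $D_\ell\le X/2$. Note that $S(a_\ell)=\sum_u(D_\ell-m_u)_+$. We distinguish two cases, according to the record just before Breaker's reply.

*Case 1: some live vertex $p$ has $m_p\le\frac{15}{16}D_\ell$.* By (9), $V_p\ge31X$. An edge between light vertices has price less than $10X$. Breaker therefore makes a reply $(u,v)$ with $V_u\ge V_p$. By (9) again,
$$
m_u\le\tfrac{64}{62}\,m_p\le\tfrac{30}{31}D_\ell\le D_\ell-1 .
$$
So lowering $u$ decreases $S(a_\ell)$ by $1$.

Maker's move increased $S(a_\ell)$ by at most $1$, because it raised at most one heavy vertex and newly promoted vertices have height zero. Hence $S(a_\ell)$ has not increased over the round.

*Case 2: every live vertex has $m_u>\frac{15}{16}D_\ell$.* This remains true after the reply. Each positive term of $S(a_\ell)$ is then less than $D_\ell/16$. The corresponding term of $S(a_{\ell-1})$ is $2D_\ell-m_u>D_\ell$. Thus, at the end of the round,
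$$
S(a_\ell)\le S(a_{\ell-1})/16\le16^{-\ell}HX .
$$

### D.3 The Number of Vertices at Each Level

For $\ell\le1$, the second part of (4) follows from $h\le H$.

A vertex of level $\ell\ge2$ has $x_u>a_{\ell-1}$, so it contributes more than $a_{\ell-1}-a_{\ell-2}=D_{\ell-1}$ to $S(a_{\ell-2})$. The number of such vertices is at most
$$
\frac{16^{2-\ell}HX}{2^{1-\ell}X}=128\cdot8^{-\ell}H .
$$

Finally, $128H<b^2=4^k<8^L$. No live vertex has level $L$ at the end of the round, so the next round is regular. ∎

## Appendix E. Proofs of Claim 6 and Theorem 7

### E.1 Claim 6

The edge $uv$ has been free, and $v$ has been light, since the start of the game. Since the graph is simple, no move so far has involved both $u$ and $v$.

Suppose that no alarm of the stated kind has occurred. Divide the time since the promotion of $u$ into *stays*, the maximal intervals on which $\ell_u$ is constant. We show that $w_v\le c_u$ throughout every stay.

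Fix a stay of level $\ell$. Let $\sigma(t)$ be the number of times $v$ has been raised by time $t$, minus the number of times it has been lowered. The counter $y_{v,\ell}$ is not reset during the stay. For any times $t''\le t$ in the stay, it follows that
$$
\sigma(t)-\sigma(t'')\le y_{v,\ell}(t)-y_{v,\ell}(t'')\le W_\ell .
$$

Now let $t'\le t$ be times in the stay, and let $y$ be any counter of $v$. Let $t''$ be the last time in $[t',t]$ at which $y=0$, or $t''=t'$ if there is no such time. After $t''$, the counter is neither reset nor truncated at zero. Hence
$$
y(t)=y(t'')+\sigma(t)-\sigma(t'')\le y(t')+W_\ell .
$$
The coefficients in the definition of $w_v$ sum to at most $1$, so
$$
w_v(t)\le w_v(t')+W_\ell . \tag{10}
$$

The ceiling assigned at the start of the stay, before refreshing, is at least $w_v+W_\ell$. For the first stay, this holds because $8X\ge5X+W_0$. For a later stay, $c_u\ge w_v$ at the end of the preceding one, by induction. The move that changes the level then adds $W_\ell$ to $c_u$ and leaves $w_v$ unchanged.

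If refreshing lowers the ceiling at a time $t'$ in the stay, its new value is $f_u(t')+W_\ell\ge w_v(t')+W_\ell$, since $uv$ is free.

Thus, at every time $t$ in the stay, $c_u(t)\ge w_v(t')+W_\ell$ for some $t'\le t$ in the stay. By (10), $c_u(t)\ge w_v(t)$. This contradicts the hypothesis $w_v>c_u$. ∎

### E.2 Theorem 7

*Leads.* Every accepted edge of Maker raises both of its ends, and a vertex is lowered only when Breaker claims an edge there. Hence $s_v\le y_{v,-1}$ while $v$ is light, and $s_v\le8X$ at its promotion. From then on, $s_v\le8X+x_v$ until no free edge remains at $v$. By Claim 5, $x_v\le X$. All leads are therefore at most $9X=2304\,b$.

*Deferrals.* Each edge is selected at most once. Since the graph is simple, at most $H^2<2^{-24}T$ rounds are deferred because both ends are heavy.

Every other deferred edge $uv$ satisfies the hypothesis of Claim 6. Assign to it the pair consisting of $u$ and an alarm provided by that claim. The alarm determines $v$, so this assignment is injective.

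The move that caused the alarm involved $v$, and hence did not involve $u$. So if the alarm has order $\ell$, then $u$ was live with level $\ell$ at the start of that round. By (4) and (3), the number of such pairs is at most
$$
\sum_{\ell=0}^LA_\ell\cdot128\cdot8^{-\ell}H\ \le\ \frac{65\,b^2}{32}\cdot\frac{65\,b^2}{2^{12}}\ =\ \frac{4225}{131072}\,T\ <\ \frac T{30}.
$$
In total, fewer than $T/16$ rounds are deferred. ∎

## Appendix F. Proofs of Theorem 8 and Corollary 9

### F.1 Theorem 8

First consider a block of at most $16^k$ consecutive rounds. Breaker runs $k+1$ copies of the ceiling strategy, with separate fresh records and horizons $16^k,16^{k-1},\dots,1$.

Each edge of Maker is offered to the copies in this order until one accepts it, and that copy chooses the reply. A copy counts a round only when an edge is offered to it. It regards as deleted every edge that leaves the board, other than its own accepted edges and replies. Each copy therefore faces a game with deferrals.

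By Theorem 7 and downward induction on $j$, the copy with horizon $16^j$ is offered at most $16^j$ edges. The last copy defers at most $1/16$ of a round, and hence none. So every edge of Maker is accepted by exactly one copy.

The increase of a lead since the start of the block is at most the sum of the leads in the separate copies. It is therefore at most
$$
\sum_{j=0}^k2304\cdot2^j<4608\cdot2^k .
$$

Now divide the game into successive blocks of lengths $16^0,16^1,16^2,\dots$. If round $t$ lies in the block of length $16^k$, then $t>16^{k-1}$, so $2^k<2t^{1/4}$. Adding the bounds for the blocks so far, every lead is at most $9216\cdot2^k<2\cdot10^4\,t^{1/4}$. ∎

### F.2 Corollary 9

(a) Both games last at most $n^2$ rounds. Apply Theorem 8 and Proposition 1.

(b) Breaker follows Example 3 and hands the deferred edges to the strategy of Theorem 8. Each of the two strategies regards the other's edges as deleted. The second strategy sees at most $d^2$ rounds, so
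$$
\mathrm{val}(G)\le\big\lceil4\sqrt{d\log(2N/d)}\,\big\rceil+2\cdot10^4\sqrt d .
$$
Since $\log(2N/d)\ge\log2$, this has the stated order.

(c) For large $n$, there is a graph $R\subset K_n$ with two properties. Its maximum degree is at most $200\sqrt n$. Also, any disjoint vertex sets $P,Q$ with $|P|\ge\sqrt n$ and $|Q|\ge n/4$ are joined by at least $3n$ edges of $R$.

Indeed, include each edge independently with probability $100/\sqrt n$. Each of the at most $3^n$ pairs $(P,Q)$ is joined by at least $25n$ edges in expectation. By Chernoff's bound, it fails with probability at most $e^{-25n/8}$. The degree bound also holds with probability tending to $1$.

Breaker answers within $R$ or within its complement, according to where Maker has played. The theorem of Erdős and Selfridge (1973) states that the second player can claim an element of every set in a family $\mathcal F$ if $\sum_{F\in\mathcal F}2^{-|F|}<1/2$. Since $3^n2^{-3n}<1/2$, Breaker obtains an edge of $R$ between every such pair $P,Q$. On the complement he uses Theorem 8, which gives him degree at least $n/2-C\sqrt n$ at every vertex, for an absolute constant $C$.

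Suppose that removing a set $Z$ with $|Z|\le n/2$ splits Breaker's graph into nonempty parts $P,Q$ with no edge between them, where $|P|\le|Q|$. Then $|Q|\ge n/4$, and hence $|P|<\sqrt n$. A vertex of $P$ has degree less than $|Z|+\sqrt n$, so $|Z|\ge n/2-(C+1)\sqrt n$.

Conversely, by Proposition 1, Maker can hold Breaker's minimum degree, and hence his connectivity, to at most $n/2-\sqrt n/24$. ∎
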